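\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Chi-square approximation for stationary, rapidly mixing trials:\\ the exponent $3/4$ for Pearson's statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent trials and at least six cells, the Kolmogorov distance between Pearson's statistic and its limit is $O(n^{-1})$. We determine how much of this rate survives serial dependence. Suppose that the trials form a strictly stationary sequence whose strong mixing coefficients decay faster than every power, that the number of cells $m\geq4$ is fixed, and that the long-run covariance matrix of the counts has rank $m-1$. We prove that the distance is $O(n^{-3/4+\varepsilon})$. The exponent $3/4$ cannot be increased for any $m$ or any cell probabilities, even among pairwise independent trials, for which the limit is the usual chi-square distribution. For $m\geq5$ the slow sample sizes are rare: the average distance over $N\leq n\leq2N$ is $O(N^{-1+\varepsilon})$. If stationarity is dropped, no exponent larger than $1/2$ is possible. The upper bounds hold, under the same assumptions, for positive definite quadratic forms in sums of bounded integer-valued vectors.
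\end{abstract}

\section{Introduction}

Pearson's goodness-of-fit test is often applied to observations that were recorded one after another. Suppose that each of $n$ trials falls into one of $m$ cells, with positive probabilities $p_1,\ldots,p_m$, and let $U_{n,j}$ count the trials in cell $j$. The test is based on
\begin{equation}\label{pearson}
W_n=\sum_{j=1}^m\frac{(U_{n,j}-np_j)^2}{np_j}.
\end{equation}
For independent trials its limit is the $\chi^2_{(m-1)}$ distribution. Under weak serial dependence the limit is in general a weighted sum of chi-square variables; see \cite{moore} and \cite{tavare}. We are interested in the accuracy of this approximation.

In the independent case it is more accurate than the normal approximation from which it is derived. The statistic is an even function of the centred counts, and so the term of order $n^{-1/2}$ cancels. Gaunt, Pickett and Reinert \cite{gpr} built this symmetry into Stein's method and obtained explicit bounds of order $n^{-1}$ for smooth test functions. They also stressed that non-smooth test functions, which are the ones that determine the level of the test, require a different approach. In Kolmogorov distance, Esseen \cite{esseen} proved the rate $n^{-d/(d+1)}$ for centred balls in $\R^d$, which applies to \eqref{pearson} with $d=m-1$; see also \cite{yarnold}. The rate $n^{-1}$ was obtained for $d\geq9$ in \cite{bg}, for Pearson's statistic with $m\geq6$ in \cite{gu}, and for general summands with $d\geq5$ in \cite{gz}. A dimension-free version for independent summands with different distributions is given in \cite{nssu}.

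Less is known under dependence. Mixing conditions lead to rates of order $n^{-1/2}$, or slightly slower, in the central limit theorem \cite{tikhomirov}, \cite{rio}. Higher order results, such as the expansions of \cite{gh}, assume in addition an approximate Markov property and a conditional Cram\'er condition. The difficulty is that mixing makes two stretches of the sequence nearly independent only after the observations between them have been discarded. Discarding even one observation changes $W_n$ by about $n^{-1/2}$. To our knowledge, no Kolmogorov bound with an exponent larger than $1/2$ has been derived from stationarity and a strong mixing rate, without further structure of this kind.

The symmetry argument for smooth test functions does extend to mixing sequences (Lemma \ref{smooth}). One might therefore expect the Kolmogorov rate $n^{-1}$ to extend as well, at least when there are many cells. We show that this is false, and we find the correct exponent. Call a sequence \emph{rapidly mixing} if its strong mixing coefficients decay faster than every power. Let $\Delta_n$ be the Kolmogorov distance between $W_n$ and its limit. For strictly stationary, rapidly mixing trials whose long-run covariance matrix has rank $m-1$, Theorem \ref{pupper} gives
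\begin{equation}\label{intro1}
\Delta_n=O(n^{-3/4+\varepsilon})\quad(m\geq4),\qquad\qquad
\frac1N\sum_{n=N}^{2N}\Delta_n=O(N^{-1+\varepsilon})\quad(m\geq5)
\end{equation}
for every $\varepsilon>0$. In the other direction, Theorem \ref{plower} provides, for every $m$ and all cell probabilities, a strictly stationary, rapidly mixing sequence of pairwise independent trials such that
\begin{equation}\label{intro2}
\Delta_n\geq n^{-3/4}(\log n)^{-6}\quad\text{for infinitely many }n.
\end{equation}
This error occurs at a critical value that is fixed in advance, such as the upper five per cent point. If the trials are only required to be identically distributed instead of stationary, the error can be as large as $n^{-1/2}(\log n)^{-3}$. Thus the whole gain over the exponent $1/2$ in \eqref{intro1} depends on stationarity.

The origin of the exponent $3/4$ is as follows. By stationarity, the acceptance probability is the expectation of an average over about $n$ overlapping windows of length $n$. As the window slides, the vector of counts performs a random walk, which spends about $n^{1/2}$ steps near the boundary of the acceptance region. Only these steps distinguish the indicator of the region from a smoothed version of it. Their contributions cancel down to about $n^{1/4}$, and division by $n$ gives $n^{-3/4}$. For the lower bound we change the law of the trials so that this residual fluctuation has a preferred sign, in a way that can hardly be detected once a short stretch of observations is removed.

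The paper is arranged as follows. Section 2 collects the estimates for smooth functions. In Section 3 we prove an inequality for sliding windows and deduce the upper bounds for general quadratic forms. Section 4 contains the application to Pearson's statistic and the construction behind \eqref{intro2}. Three technical lemmas are proved in Section 5.

\section{Smooth approximation for stationary sequences}

For a sequence $(X_i)_{i\in\Z}$, let $\alpha(g)$ be the supremum of $|\PP(E\cap F)-\PP(E)\PP(F)|$ over all $k$, all $E\in\sigma(X_i:i\leq k)$ and all $F\in\sigma(X_i:i>k+g)$. In Sections 2 and 3 we work under the following assumption.

\medskip
\noindent\textbf{Assumption A.} The sequence $(X_i)$ is strictly stationary, bounded and $\Z^d$-valued, with $d\geq2$. For every $B>0$ we have $\alpha(g)=O(g^{-B})$. The matrix $\Sigma=\sum_{k\in\Z}\mathrm{Cov}(X_0,X_k)$ is positive definite.
\medskip

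Write $\mu=\E X_0$, $U_k=X_1+\cdots+X_k$ and $S_k=U_k-k\mu$, and let $Z\sim\mathrm{MVN}(0,\Sigma)$. Put $e(s)=\mathrm{e}^{2\pi\mathrm{i}s}$ and $\varphi_k(t)=\E e(\langle t,S_k\rangle)$. Fourier transforms, on $\R^d$ and on $\Z^d$, are taken with the kernel $e(-\langle t,x\rangle)$.

Fix $\eta\in(0,1/20)$. For a large integer $N$, set
\[
g=\lceil N^\eta\rceil,\qquad t_0=N^{-2\eta},\qquad R=N^{1/2+\eta}.
\]
Constants $c,C>0$ may depend on $\eta$, on the law of the sequence and on the quadratic form of Section 3. We write $x\lesssim y$ if $|x|\leq CN^{C_d\eta}y$, where $C_d$ depends only on $d$. Since $\eta$ is arbitrary, such factors will be absorbed into $N^\varepsilon$. A quantity is \emph{negligible}, written $O(N^{-\infty})$, if it is $O(N^{-B})$ for every $B$, uniformly in the other variables.

The first lemma is proved in Section 5.

\begin{lemma}\label{cf}
Let $0\leq k\leq2N$. Then
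\begin{align}
|\varphi_k(t)|&\leq C\mathrm{e}^{-ck|t|^2}+O(N^{-\infty}),&&|t|\leq2t_0,\label{cf1}\\
\mathrm{Re}\,\varphi_k(t)-\mathrm{e}^{-2\pi^2k\langle\Sigma t,t\rangle}&\lesssim N^{-1},&&|t|\leq N^{-1/2+\eta}.\label{cf2}
\end{align}
\end{lemma}

\begin{lemma}\label{conc}
Let $0\leq k\leq2N$. Then $\max_x\PP(U_k=x)\lesssim(1+k)^{-d/2}$. Moreover, $\PP(|S_k|>N^\eta\sqrt k)$ and $\PP(|S_k|>R)$ are negligible.
\end{lemma}

\begin{proof}
Take a non-negative Schwartz function $\rho$ with $\rho(0)=1$ and with $\hat\rho$ supported in the unit ball. Then
\[
\PP(S_k=x)\leq\E\rho(t_0(S_k-x))\leq Ct_0^{-d}\int_{|t|\leq t_0}|\varphi_k(t)|\dd t,
\]
and the first claim follows from \eqref{cf1}. By \cite{yokoyama}, a bounded stationary sequence with $\sum_ii^{r/2-1}\alpha(i)<\infty$, where $r>2$, satisfies $\E|S_k|^r=O(k^{r/2})$. This applies here for every $r$, and Markov's inequality gives the other claims.
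\end{proof}

Fix a smooth even function $\chi:\R^d\to[0,1]$ that equals $1$ for $|t|\leq1$ and $0$ for $|t|\geq2$, and define $w$ by $\hat w(t)=\chi(t/t_0)$. The next lemma is the symmetry argument of \cite{esseen} and \cite{gpr} in the form that we need.

\begin{lemma}\label{smooth}
Let $u:\R^d\to\mathbb{C}$ be measurable, even, bounded by $1$ and supported in $\{|x|\leq CR\}$. Then, for $N\leq n\leq2N$,
\[
\E(u*w)(S_n)-\E u(\sqrt nZ)\lesssim N^{-1}.
\]
\end{lemma}

\begin{proof}
Since $\hat u\hat w$ is even, the difference equals
\[
\int\hat u(t)\Big\{\hat w(t)\,\mathrm{Re}\,\varphi_n(t)-\mathrm{e}^{-2\pi^2n\langle\Sigma t,t\rangle}\Big\}\dd t.
\]
We have $|\hat u|\leq CR^d$. By \eqref{cf2} the region $|t|\leq N^{-1/2+\eta}$ contributes $\lesssim N^{-1}$, and by \eqref{cf1} the rest is negligible.
\end{proof}

\section{A squared central limit theorem under mixing}

Let $Q(x)=\langle Ax,x\rangle$, where $A$ is a symmetric positive definite matrix, and put
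\[
\Delta_n=\sup_{z\geq0}\big|\PP(Q(S_n)/n\leq z)-\PP(Q(Z)\leq z)\big|.
\]
The choice $A=\Sigma^{-1}$ gives the limit $\chi^2_{(d)}$.

\begin{theorem}\label{all}
Under Assumption A, for every $\varepsilon>0$,
\[
\Delta_n=\begin{cases}O(n^{-2/3+\varepsilon}),&d=2,\\ O(n^{-3/4+\varepsilon}),&d\geq3.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{most}
Under Assumption A with $d\geq4$, for every $\varepsilon>0$,
\[
\frac1N\sum_{n=N}^{2N}\Delta_n=O(N^{-1+\varepsilon}).
\]
\end{theorem}

Both theorems rest on the following inequality, which is in the spirit of van der Corput's differencing lemma. It replaces the factorisation of the characteristic function that is available for independent sums. For $f:\Z^d\to\mathbb{C}$ put $T_kf(x)=\E f(x+U_k)$. By Parseval's identity,
\begin{equation}\label{parseval}
\|T_kf\|^2:=\sum_{x\in\Z^d}|T_kf(x)|^2=\int_{[-1/2,1/2]^d}|\hat f(t)|^2|\varphi_k(t)|^2\dd t.
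\end{equation}

\begin{lemma}\label{slide}
Let $H=\lfloor N/10\rfloor$, and let $I\subset[N,2N]$ be a set of at most $H$ consecutive integers. For $n\in I$ let $f_n:\Z^d\to\mathbb{C}$ satisfy $\sum_x|f_n(x)|\leq N^C$, and put $D_k=\max_{n\in I}\|T_kf_n\|$. Then
\begin{align}
\max_{n\in I}|\E f_n(U_n)|&\lesssim N^{-d/4-1/2}\bigg(\sum_{k=0}^ND_k^2\bigg)^{1/2}+O(N^{-\infty}),\label{slide1}\\
\sum_{n\in I}|\E f_n(U_n)|&\lesssim N^{-d/4}\sum_{k=0}^ND_k+O(N^{-\infty}).\label{slide2}
\end{align}
\end{lemma}

\begin{proof}
Let $M=\min I-H$, and write
\[
U_a^-=\sum_{-a<i\leq0}X_i,\qquad U_b^+=\sum_{M<i\leq M+b}X_i.
\]
By stationarity, $U_a^-+U_M+U_b^+$ has the law of $U_{M+a+b}$. Let $\mathcal P$ be the set of pairs $(a,b)$ with $0\leq a<H$ and $M+a+b\in I$. For these pairs $0<b<2H$. After multiplying each $f_n$ by a constant of modulus one, we may assume that $\E f_n(U_n)\geq0$. Then
\begin{equation}\label{Gdef}
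H\sum_{n\in I}\E f_n(U_n)=\E G(U_M),\qquad\text{where }G(x)=\sum_{(a,b)\in\mathcal P}f_{M+a+b}(x+U_a^-+U_b^+).
\end{equation}

The vector $U_M$ need not be independent of the random function $G$. However, it differs from $U'=X_{g+1}+\cdots+X_{M-g}$ by an integer vector of length at most $Cg$, and so
\begin{equation}\label{lattice}
|G(U_M)|^2\leq\sum_{y\in\Z^d,\,|y|\leq Cg}|G(U'+y)|^2.
\end{equation}
Expand the squares on the right. Each term is a function of the three random vectors $(U_a^-,U_{a'}^-)$, $U'$ and $(U_b^+,U_{b'}^+)$. These take polynomially many values in $N$, and the probability of each triple of values differs from the product of the three marginal probabilities by at most $2\alpha(g)$. The number and the size of the terms are also polynomial in $N$. Hence, at the cost of a negligible error, we may take $(U_a^-)_a$, $U'$ and $(U_b^+)_b$ to be independent. Denote expectation under this law by $\tilde\E$. Lemma \ref{conc}, applied to $U'$, gives
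\begin{equation}\label{G2}
\E|G(U_M)|^2\lesssim N^{-d/2}\sum_{x\in\Z^d}\tilde\E|G(x)|^2+O(N^{-\infty}).
\end{equation}
By Parseval's identity, stationarity, the Cauchy--Schwarz inequality and \eqref{parseval},
\begin{align*}
\sum_x\tilde\E|G(x)|^2&\leq\sum_{(a,b),(a',b')\in\mathcal P}\int|\hat f_{M+a+b}|\,|\hat f_{M+a'+b'}|\,|\varphi_{|a-a'|}|\,|\varphi_{|b-b'|}|\\
&\leq\sum_{(a,b),(a',b')\in\mathcal P}D_{|a-a'|}D_{|b-b'|}.
\end{align*}
The last sum is at most $4H^2(\sum_{k\leq N}D_k)^2$, and with \eqref{Gdef} and \eqref{G2} this proves \eqref{slide2}. For \eqref{slide1} we may assume that $I$ has one element. Then $|a-a'|=|b-b'|$, and the last sum is at most $2H\sum_{k\leq N}D_k^2$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{all}.} Take $N=n$, and let $h$ be the indicator of $K_r=\{x:Q(x)\leq r^2\}$. Since $\PP(\sqrt nZ\notin K_R)$ is negligible, monotonicity allows us to assume that $r\leq R$. By Lemma \ref{smooth} it is enough to bound $\E f(U_n)$, where
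\[
f(x)=(h-h*w)(x-n\mu),\qquad x\in\Z^d.
\]
We estimate $\|T_kf\|$ by the smoothing argument that is classical in lattice point problems, choosing a different amount of smoothing for each $k$.

The bound $|J_\nu(s)|\leq Cs^{-1/2}$ for the Bessel functions of orders $d/2$ and $d/2-1$ gives, for $0\leq s\leq R+1$,
\begin{equation}\label{bessel}
|\hat{\mathbf 1}_{K_s}(t)|\leq CR^{(d-1)/2}|t|^{-(d+1)/2},\qquad
|\partial_s\hat{\mathbf 1}_{K_s}(t)|\leq CR^{(d-1)/2}|t|^{-(d-1)/2}.
\end{equation}
Let $\rho$ be a smooth probability density supported in $K_1$. For $0<\delta\leq1$ put $\rho_\delta(x)=\delta^{-d}\rho(x/\delta)$ and $h^\pm=\mathbf 1_{K_{\max(r\pm\delta,0)}}*\rho_\delta$. Then $h^-\leq h\leq h^+$. From \eqref{bessel} and $|\hat\rho(\delta t)-1|\leq C\delta|t|$ we obtain
\begin{align*}
|\hat h^\pm(t)|&\leq CR^{(d-1)/2}|t|^{-(d+1)/2}(1+\delta|t|)^{-d},\\
|\hat h^\pm(t)-\hat h(t)|&\leq C\delta R^{(d-1)/2}|t|^{-(d-1)/2}.
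\end{align*}
Put $f^\pm(x)=(h^\pm-h*w)(x-n\mu)$ for $x\in\Z^d$. The Schwartz function $h^\pm-h*w$ has Fourier transform $\hat h^\pm(1-\hat w)+(\hat h^\pm-\hat h)\hat w$. Poisson summation therefore gives, for $t\in[-1/2,1/2]^d$,
\[
|\hat f^\pm(t)|\lesssim R^{(d-1)/2}\Big\{\delta^{-(d-1)/2}+\delta|t|^{-(d-1)/2}\mathbf 1(|t|\leq2t_0)\Big\}.
\]
By Lemma \ref{conc} and \eqref{cf1}, for $0\leq k\leq N$,
\begin{gather*}
\int_{[-1/2,1/2]^d}|\varphi_k|^2=\sum_x\PP(U_k=x)^2\lesssim(1+k)^{-d/2},\\
\int_{|t|\leq2t_0}|t|^{1-d}|\varphi_k(t)|^2\dd t\lesssim(1+k)^{-1/2}.
\end{gather*}
Since $T_kf^-\leq T_kf\leq T_kf^+$, identity \eqref{parseval} yields
\begin{equation}\label{Tk}
\|T_kf\|^2\lesssim N^{(d-1)/2}\Big\{\delta^{1-d}(1+k)^{-d/2}+\delta^2(1+k)^{-1/2}\Big\}.
\end{equation}

If $d\geq3$, take $\delta=(1+k)^{-1/4}$. The expression in braces is then at most $2/(1+k)$, so that $\sum_{k\leq N}\|T_kf\|^2\lesssim N^{(d-1)/2}$. Now \eqref{slide1} gives
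\[
\E f(U_n)\lesssim N^{-d/4-1/2+(d-1)/4}=N^{-3/4}.
\]
If $d=2$, take $\delta=(1+k)^{-1/6}$. The expression in braces is $2(1+k)^{-5/6}$, and we obtain $\E f(U_n)\lesssim N^{-3/4+1/12}=N^{-2/3}$. \hfill$\square$

\medskip
For Theorem \ref{most} we also need an arithmetic estimate of the kind used for independent sums in \cite{gz}. Put $\tau_0=N^{-1/2-4\eta}$ and
\[
\mathcal N_L(\tau)=\#\big\{(y,j)\in\Z^d\times\Z^d:\ |y|\leq2N^\eta L,\ |2\tau Ay-j|\leq N^{-1/2}\big\}.
\]
The following lemma is deduced in Section 5 from a theorem of \cite{bghm}.

\begin{lemma}\label{count}
If $d\geq4$ and $1\leq L\leq\sqrt{N+1}$, then $\displaystyle\int_{\tau_0}^1\mathcal N_L(\tau)^{1/2}\,\frac{\mathrm{d}\tau}\tau\lesssim L^{d/2-2}$.
\end{lemma}

\noindent\emph{Proof of Theorem \ref{most}.} Let $N\leq n\leq2N$. The density of $nQ(Z)$ is at most $C/N$, so Esseen's smoothing inequality gives
\begin{equation}\label{esseen}
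\Delta_n\leq C\int_0^1\big|\E e(\tau Q(S_n))-\E e(\tau nQ(Z))\big|\frac{\mathrm{d}\tau}\tau+\frac CN.
\end{equation}
The difference of the expectations is $O(N\tau)$, so the range $\tau\leq N^{-2}$ contributes $O(N^{-1})$. In the remaining range, Lemma \ref{conc} lets us replace $e(\tau Q(x))$ by $u_\tau(x)=\chi(x/R)e(\tau Q(x))$ with negligible error.

Suppose that $N^{-2}\leq\tau\leq\tau_0$. The derivatives of $u_\tau$ of any fixed order $l$ are $O(N^{-3\eta l})$. Hence $\int_{|t|\geq t_0}|\hat u_\tau|$ is negligible, and so is $\sup|u_\tau-u_\tau*w|$. By Lemma \ref{smooth}, this range contributes $\lesssim N^{-1}$.

Suppose that $\tau_0\leq\tau\leq1$. Then $|\E e(\tau nQ(Z))|\leq C(N\tau)^{-d/2}\lesssim N^{-1}$, because $d\geq4$. To the other term we apply \eqref{slide2} with $f_n(x)=u_\tau(x-n\mu)$. If $U_k'$ is an independent copy of $U_k$, then
\[
\|T_kf_n\|^2=\sum_{y\in\Z^d}\PP(U_k-U_k'=y)\sum_{x\in\Z^d}f_n(x+y)\overline{f_n(x)}.
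\]
The inner sum has the same modulus as
\[
\sum_x\chi\Big(\frac{x+y-n\mu}R\Big)\chi\Big(\frac{x-n\mu}R\Big)e(2\tau\langle Ay,x\rangle).
\]
This is $O(R^d)$, and by Poisson summation it is negligible unless $2\tau Ay$ is within $N^{-1/2}$ of $\Z^d$. Put $L_k=\sqrt{1+k}$. By Lemma \ref{conc}, and since $\mathcal N_L\geq1$,
\[
\|T_kf_n\|^2\lesssim N^{d/2}L_k^{-d}\mathcal N_{L_k}(\tau)
\]
uniformly in $n$. We cover $[N,2N]$ by a bounded number of sets $I$ as in Lemma \ref{slide}. Then \eqref{slide2} and Lemma \ref{count} give
\[
\int_{\tau_0}^1\sum_{n=N}^{2N}|\E u_\tau(S_n)|\frac{\mathrm{d}\tau}\tau
\lesssim\sum_{k=0}^NL_k^{-d/2}\int_{\tau_0}^1\mathcal N_{L_k}(\tau)^{1/2}\frac{\mathrm{d}\tau}\tau
\lesssim\sum_{k=0}^N\frac1{1+k}\lesssim1.
\]
Averaging \eqref{esseen} over $n$ completes the proof. \hfill$\square$

\section{Application to Pearson's statistic}

Let $(\xi_i)_{i\in\Z}$ be trials with values in $\{1,\ldots,m\}$ and common distribution $\mathbf p=(p_1,\ldots,p_m)$, where all $p_j>0$. Let $X_i\in\Z^{m-1}$ have coordinates $\mathbf 1(\xi_i=j)$, $j<m$. Then $W_n=Q(S_n)/n$ with
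\[
Q(x)=\sum_{j<m}\frac{x_j^2}{p_j}+\frac1{p_m}\bigg(\sum_{j<m}x_j\bigg)^2.
\]
If the trials are pairwise independent, then $\Sigma$ is the multinomial covariance matrix, which is the inverse of the matrix of $Q$. Theorems \ref{all} and \ref{most} thus have the following consequence.

\begin{theorem}\label{pupper}
Suppose that the trials are strictly stationary and rapidly mixing, and that the long-run covariance matrix $\Sigma$ of the first $m-1$ counts is non-singular. Let $\Delta_n$ be the Kolmogorov distance between $W_n$ and its limit $Q(Z)$. Then, for every $\varepsilon>0$,
\[
\Delta_n=O(n^{-2/3+\varepsilon})\ \text{ if }m=3,\qquad\Delta_n=O(n^{-3/4+\varepsilon})\ \text{ if }m\geq4,
\]
and $N^{-1}\sum_{n=N}^{2N}\Delta_n=O(N^{-1+\varepsilon})$ if $m\geq5$. For pairwise independent trials the condition on $\Sigma$ holds automatically, and the limit is $\chi^2_{(m-1)}$.
\end{theorem}

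The next theorem shows that the exponent $3/4$ is optimal. Its examples satisfy a stronger mixing condition. Let $\beta(g)$ be the supremum over $k$ of the total variation distance between the joint law of $(\xi_i)_{i\leq k}$ and $(\xi_i)_{i>k+g}$ and the product of their laws. Then $\alpha(g)\leq\beta(g)$. Let $Y_{m-1}\sim\chi^2_{(m-1)}$.

\begin{theorem}\label{plower}
Fix $m\geq2$, positive cell probabilities $\mathbf p$, a number $z>m-1$ and an integer $q\geq2$.

\emph{(i)} There is a strictly stationary sequence of trials with distribution $\mathbf p$, any $q$ of which are independent, such that $\beta(g)$ decays faster than every power and
\[
|\PP(W_n\leq z)-\PP(Y_{m-1}\leq z)|\geq n^{-3/4}(\log n)^{-6}
\]
for infinitely many $n$.

\emph{(ii)} If stationarity is not required, the same holds with $n^{-1/2}(\log n)^{-3}$ on the right-hand side.
\end{theorem}

\begin{remark}
The condition $z>m-1$ holds for the critical values at all the usual significance levels. In the examples the joint moments of the counts up to order $q$ are exactly multinomial, for every $n$. No correction based on a fixed number of moments can therefore remove the error and remain valid for independent trials with $m\geq6$.
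\end{remark}

\begin{remark}
Up to a factor $n^\varepsilon$, Esseen's rate $n^{-d/(d+1)}$ persists under Assumption A for $d=2$ and $d=3$, by Theorem \ref{all}. It fails for every $d\geq4$, by Theorem \ref{plower}. On the other hand, for $d\geq4$ Theorem \ref{most} and Markov's inequality show that $\Delta_n\leq n^{-1+\varepsilon}$ for all $n$ outside a set of density zero. The exponent $1$ cannot be raised in general, since for equal cell probabilities $W_n$ lies on a lattice whose span is of order $n^{-1}$.
\end{remark}

\begin{remark}
Unlike those of \cite{gpr}, our constants are not explicit, and $m$ and $\mathbf p$ are fixed. The assumption of integer values is used in an essential way in \eqref{lattice}. The upper bounds apply in particular to exponentially mixing and to finitely dependent stationary trials with non-singular $\Sigma$, but we do not know whether the exponent $3/4$ is optimal within these smaller classes.
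\end{remark}

\noindent\emph{Proof of Theorem \ref{plower}.} Parts I to IV prove (i), and Part V gives the changes needed for (ii). We use sums over families of disjoint intervals, as in the constructions of finitely dependent processes in \cite{shearer} and \cite{agkv}. Biased parities on a hierarchy of scales were used for another purpose in \cite{bp}.

\medskip
\noindent\textbf{Proof Part I: An oscillating function at the boundary}

\medskip
Fix $n$. Let $\be_1,\ldots,\be_m$ be the unit vectors of $\Z^m$, and put $\bv=\be_1-\be_2$. For $x\in\Z^m$ with coordinate sum $n$, let $W(x)=\sum_j(x_j-np_j)^2/(np_j)$ and $h(x)=\mathbf 1(W(x)\leq z)$. For $y\in\Z^m$ with coordinate sum $n-2$, put
\[
u(y)=h(y+2\be_1)-2h(y+\be_1+\be_2)+h(y+2\be_2).
\]
Fix a smooth probability density on $[1/3,2/3]$ that is symmetric about $1/2$, and let $\gamma(k)$, $k\in\Z$, be its Fourier coefficients. They are real, even and square summable, with $|\gamma(k)|\leq\gamma(0)=1$ and $\gamma(1)\leq-1/2$. Choose $k_0$ such that $|\gamma(k)|\leq1/4$ for $|k|\geq k_0$.

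By convexity, $t\mapsto h(y+\be_1+\be_2+t\bv)$ is the indicator of an interval $[t_1,t_2]$ of integers, which may be empty. Call the line $y+\Z\bv$ \emph{long} if $t_2-t_1\geq k_0$. On a long line, $u(y+t\bv)$ equals $1$ at $t_1-1$ and $t_2+1$, equals $-1$ at $t_1$ and $t_2$, and vanishes elsewhere. Define
\[
f(y)=\sum_{k\in\Z}\gamma(k)u(y+k\bv)
\]
on long lines, and $f=0$ on the other lines. Then $|f|\leq4$, and
\begin{equation}\label{positive}
f(y)u(y)\geq\mathbf 1\big(y\text{ lies on a long line and }u(y)\neq0\big).
\end{equation}
On each line the Fourier transform of $f$ is supported in $[1/3,2/3]$, where $|\cos\pi s|\leq1/2$. Hence, if $T\sim\mathrm{Bin}(K,1/2)$ with $K\geq0$, then
\begin{equation}\label{damp}
\sum_{t\in\Z}\big(\E f(y+(t+T)\bv)\big)^2\leq C4^{-K},
\end{equation}
where $C$ does not depend on $n$, $y$ or $K$.

\medskip
\noindent\textbf{Proof Part II: Construction of the trials}

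\medskip
Put $n_0=1/\min(p_1,p_2)$. We choose integers $n_1,n_2,\ldots$ successively, each one sufficiently large in terms of its predecessors and of $m,\mathbf p,z,q$. In particular we require that
\begin{equation}\label{growth}
n_j\geq2n_{j-1},\qquad a_j:=1/\log n_j\leq n_{j-1}^{-j-2}.
\end{equation}
Give the sites $i\in\Z$ independent \emph{levels} $\ell_i\in\{0,1,\ldots\}$ with $\PP(\ell_i>j)=1/n_j$. For $j\geq1$ we have $\pi_j:=\PP(\ell_i=j)\geq1/(2n_{j-1})$. At the sites of level $0$ the outcomes are drawn independently from the distribution $\mathbf p'$ given by
\[
(1-1/n_0)\mathbf p'+(\be_1+\be_2)/(2n_0)=\mathbf p.
\]
Every other site carries a \emph{coin} $\sigma_i\in\{-1,1\}$, and its outcome is cell $1$ if $\sigma_i=1$ and cell $2$ otherwise. Fair independent coins would give independent trials with distribution $\mathbf p$. We shall instead draw the coins one level at a time, with a small bias.

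Fix $j\geq1$, and write
\[
n=n_j,\qquad a=a_j,\qquad\lambda=\lceil(\log n)^2\rceil,\qquad\theta=\pm n^{-1/4}(\log n)^{-5}.
\]
The sign is chosen in Part IV. Let $B$ be a finite interval of sites whose levels are all at most $j$. Regard the levels, and the outcomes at levels below $j$, as fixed. The symbols $\E_0$, $\PP_0$ and $\|\cdot\|_r$ refer to fair independent coins at the sites of level $j$.

A \emph{window} is an interval $I=[b,b+n-1]\subset B$ both of whose endpoints have level $j$. Let $V_I\in\Z^m$ be the vector of cell counts of its $n-2$ interior sites, and put
\begin{equation}\label{Xi}
f_I=\sigma_b\sigma_{b+n-1}f(V_I),\qquad\Xi_B=\sum_{\mathcal I}\prod_{I\in\mathcal I}\theta f_I.
\end{equation}
The sum is over all families $\mathcal I$ of pairwise disjoint windows, and the empty family contributes $1$. We would like to use $\Xi_B$ as a density, but it can be negative. The next lemma, which is proved in Section 5, repairs this. Call $B$ \emph{regular} if $|B|\leq n\lambda$ and every $\lambda$ consecutive sites of $B$ include one of level $j$. Subintervals of regular intervals are regular.

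\begin{lemma}\label{density}
The following hold for every regular $B$, once $n$ is large enough.

\emph{(a)} There is a function $F_B$ of the coins of level $j$ in $B$, given by a translation invariant rule, such that
\[
|F_B|\leq2a,\qquad\|1+F_B-\Xi_B\|_1\leq\mathrm{e}^{-\lambda/4},\qquad\E_0\Big[F_B\prod_{i\in J}\sigma_i\Big]=0
\]
for every set $J$ of at most $q$ sites of level $j$, including the empty set.

\emph{(b)} Let $\Gamma$ be an interval containing $K$ sites of level $j$, and let $\E_\Gamma$ denote the average over their coins. Let $B^-$ and $B^+$ be the parts of $B$ to the left and to the right of $\Gamma$. Then
\[
\|\E_\Gamma\Xi_B-\Xi_{B^-}\Xi_{B^+}\|_1\leq a2^{-K/2}.
\]
\end{lemma}

Put $F_B=0$ if $B$ is not regular. A \emph{$j$-block} is a maximal interval of sites of level at most $j$. All blocks are finite almost surely. The probability that a given site lies in an irregular $j$-block is at most
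\begin{equation}\label{irregular}
2(1-1/n)^{n\lambda/2-1}+(2n\lambda+1)(1-\pi_j)^\lambda\leq n^{-j-3},
\end{equation}
provided that $n=n_j$ is large enough. We may also assume that $\mathrm{e}^{-\lambda/4}\leq n^{-j-3}$.

We now draw the coins for $j=1,2,\ldots$ in turn. Given the levels and all outcomes at lower levels, the coins of level $j$ in different $j$-blocks are independent, and those in the block $B$ have density $1+F_B$ with respect to fair coins. The resulting sequence of trials is strictly stationary. By Lemma \ref{density}(a), any $q$ coins of level $j$ are fair and independent given the levels and the lower outcomes. By induction on the highest level involved, any $q$ coins are fair and independent given the levels and the outcomes at level $0$. Hence any $q$ trials are independent with distribution $\mathbf p$.

\medskip
\noindent\textbf{Proof Part III: The mixing rate}

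\medskip
Let $\Gamma$ be an interval of $g$ sites, where $g$ is large. For $j\geq0$ consider the following variant of the construction. Levels up to $j$ are treated as before. At each level above $j$ the coins in $\Gamma$ are fair, and each block $B$ is replaced by its two parts $B^-$ and $B^+$ outside $\Gamma$, which are treated as separate blocks. Let $\nu_j$ be the resulting law of $(\ell_i,\xi_i)_{i\notin\Gamma}$. On every finite set of sites, $\nu_j$ converges in total variation to the true law $\nu$. Thus, for every $J$,
\[
d_{\mathrm{TV}}(\nu,\nu_J)\leq\sum_{j>J}d_{\mathrm{TV}}(\nu_j,\nu_{j-1}).
\]

The variants $j$ and $j-1$ agree below level $j$. Above level $j$ they use the same rule outside $\Gamma$, and this rule does not look at $\Gamma$. It is therefore enough to compare the conditional laws of the coins of level $j$ outside $\Gamma$. These differ only on the $j$-blocks that meet both $\Gamma$ and its complement, of which there are at most two. If such a block $B$ is regular, Lemma \ref{density} gives
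\[
\|\E_\Gamma(1+F_B)-(1+F_{B^-})(1+F_{B^+})\|_1\leq4n_j^{-j-3}+a_j2^{-K/2},
\]
where $K\sim\mathrm{Bin}(g,\pi_j)$ counts the sites of level $j$ in $\Gamma$. Using \eqref{irregular} and $\E2^{-K/2}\leq\mathrm{e}^{-\pi_jg/4}$, we get
\begin{equation}\label{hybrid}
d_{\mathrm{TV}}(\nu_j,\nu_{j-1})\leq Cn_j^{-j}+Ca_j\exp\big(-g/(8n_{j-1})\big).
\end{equation}

Let $J$ be the largest index with $n_J\leq\sqrt g$. In variant $J$, let us also split the blocks of levels up to $J$ at the midpoint of $\Gamma$. The two sides of $\Gamma$ then become independent. If each half of $\Gamma$ contains a site of level above $J$, the blocks that are split lie inside $\Gamma$, and the conditional law outside $\Gamma$ given the levels does not change. Hence $\nu_J$ is within $2(1-1/n_J)^{\lfloor g/2\rfloor}$ of a product measure. A law that is within $\delta$ of some product measure is within $3\delta$ of the product of its own marginals. It follows from \eqref{hybrid} that, for every $r>0$,
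\[
\beta(g)\leq C\mathrm{e}^{-\sqrt g/2}+C\sum_{j>J}g^{-j/2}+C_rg^{-r}\sum_{j\geq1}a_jn_{j-1}^r.
\]
The last series converges by \eqref{growth}, and $J\to\infty$ as $g\to\infty$. So $\beta(g)=O(g^{-r})$.

\medskip
\noindent\textbf{Proof Part IV: The error at sample size $n_j$}

\medskip
Let $\PP^{(j)}$ be the law obtained when all coins of level above $j$ are fair and independent. The law of the trials under $\PP^{(j)}$ depends only on the choices made in the first $j$ steps. Put $n=n_j$. At any level $i>j$, at most $n$ blocks meet $[1,n]$, and on each of them the conditional law of the coins is within $a_i$ of the fair one in total variation. By \eqref{growth},
\begin{equation}\label{later}
|\PP(W_n\leq z)-\PP^{(j)}(W_n\leq z)|\leq n\sum_{i>j}a_i\leq n^{-2}.
\end{equation}

Let $\mathcal E$ be the event that $I=[1,n]$ is a window, that is, $\ell_1=\ell_n=j$ and no site of $I$ has level above $j$. Every window other than $I$ has an endpoint outside $I$. So if we average $\Xi_B$ over the coins outside $I$, every non-empty family in \eqref{Xi} disappears, except possibly $\{I\}$. Note also that the average of $\sigma_1\sigma_nh(V_I+\be_{\xi_1}+\be_{\xi_n})$ over $\sigma_1$ and $\sigma_n$ is $u(V_I)/4$. Applying Lemma \ref{density}(a) and \eqref{irregular} to the $j$-blocks that meet $I$, we find
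\begin{equation}\label{effect}
\PP^{(j)}(W_n\leq z)=\PP^{(j-1)}(W_n\leq z)+\frac\theta4\,\E^{(j-1)}\big[f(V_I)u(V_I)\mathbf 1_{\mathcal E}\big]+O(n^{-2}).
\end{equation}

We claim that the expectation in \eqref{effect} is at least $c_jn^{-1/2}$ for large $n$, where $c_j>0$ may depend on $n_{j-1}$ but not on $n$. First, $\PP(\mathcal E)\geq\pi_j^2/4$. Work now under $\PP^{(j-1)}$ conditioned on $\mathcal E$. The interior trials are pairwise independent with common distribution $\mathbf p+O(n^{-1})$, so the mean of $W(V_I+\be_1+\be_2)$ tends to $m-1$. Fix $z'\in(m-1,z)$. By Markov's inequality, $W(V_I+\be_1+\be_2)\leq z'$ with probability at least some $c>0$. When this happens the line through $V_I$ is long, and it contains a point with $u\neq0$ within $C\sqrt n$ steps of $V_I$.

Given the levels and the outcomes below level $j$, we can write $V_I=y+T\bv$ with $y$ fixed and $T\sim\mathrm{Bin}(K,1/2)$, where $K$ counts the interior sites of level $j$. With probability at least $1-c/2$ we have $K\geq\pi_jn/2$ and $|T-K/2|\leq C\sqrt n$, if $C$ is large enough. Thus, with probability at least $c/2$, the pair $(y,K)$ has the following properties: $K\geq\pi_jn/2$, the line through $y$ is long, and $u(y+t\bv)\neq0$ for some $t$ with $|t-K/2|\leq2C\sqrt n$. For such a pair the de Moivre--Laplace theorem gives $\PP(T=t)\geq c_j'n^{-1/2}$. The claim now follows from \eqref{positive}.

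Choose the sign of $\theta$ to agree with that of $\PP^{(j-1)}(W_n\leq z)-\PP(Y_{m-1}\leq z)$. Then \eqref{later} and \eqref{effect} give
\[
|\PP(W_n\leq z)-\PP(Y_{m-1}\leq z)|\geq\tfrac14c_j|\theta|n^{-1/2}-Cn^{-2}\geq n^{-3/4}(\log n)^{-6},
\]
provided that $n=n_j$ was chosen large enough. This proves (i).

\medskip
\noindent\textbf{Proof Part V: Dropping stationarity}

\medskip
At level $j$ allow only $I=[1,n_j]$ as a window, and take $\theta=\pm(\log n_j)^{-2}$. Then $\Xi_B$ is either $1$ or $1+\theta f_I$. Lemma \ref{density} remains true apart from translation invariance, as we note at the end of its proof. Parts II to IV use only the conclusions of that lemma, and the estimates in Part III are uniform in the position of $\Gamma$. The final lower bound becomes $\frac14c_j|\theta|n^{-1/2}-Cn^{-2}\geq n^{-1/2}(\log n)^{-3}$. \hfill$\square$

\section{Further proofs}

\noindent\emph{Proof of Lemma \ref{cf}.} We use an expansion of the type introduced in \cite{tikhomirov} and \cite{heinrich}. Divide $\{1,\ldots,k\}$ into an initial block of fewer than $g$ sites, numbered $0$, followed by $J=\lfloor k/g\rfloor$ blocks of $g$ sites. Continue the numbering of blocks of length $g$ beyond $k$. Let $\zeta_j$ be the sum of $2\pi\langle t,X_i-\mu\rangle$ over block $j$. With $\kappa=g|t|\leq4N^{-\eta}$ we have $|\zeta_j|\leq C\kappa$. Put
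\[
\omega_j=\mathrm{e}^{\mathrm{i}\zeta_j}-1,\qquad\Pi_j=\prod_{i=0}^j(1+\omega_i),\qquad\psi_j=\E\Pi_j,\qquad b_l=\E[\omega_1\cdots\omega_l],
\]
so that $\varphi_k(t)=\psi_J$. Fix $B\geq3$, and an integer $L\geq3$ with $\eta L\geq B$. Constants may depend on these. For $j>L$,
\[
\Pi_j=\Pi_{j-1}+\sum_{l=1}^L\omega_j\cdots\omega_{j-l+1}\Pi_{j-l-1}+\omega_j\cdots\omega_{j-L}\Pi_{j-L-1}.
\]
Block $j-l$ is absent from the $l$-th term of the sum. By mixing and stationarity,
\begin{equation}\label{rec}
\psi_j=\psi_{j-1}+\sum_{l=1}^Lb_l\psi_{j-l-1}+O(N^{-B}).
\end{equation}
Here $b_1=O(\kappa^2)$ and $b_l=O(\kappa^l)$. For $j\geq2L+2$ let $M_j$ be the maximum of $|\psi_i|$ over $j-2L-2\leq i<j$. By \eqref{rec}, $\psi_{j-l-1}-\psi_{j-1}=O(\kappa^2M_j+N^{-B})$ for $l\leq L$. Substituting this back into \eqref{rec} gives
\[
\psi_j=(1+b_1+b_2+b_3)\psi_{j-1}+O(\kappa^4M_j+N^{-B}).
\]
In the Taylor expansion of $b_1+b_2+b_3$ the quadratic part is $-\frac12\E\zeta_1^2-\E\zeta_1\zeta_2$. The long-run covariance matrix of the block sums is $g\Sigma$, and blocks that are not adjacent make a negligible contribution to it. So the quadratic part is $-v+O(N^{-B})$, where $v=2\pi^2g\langle\Sigma t,t\rangle$. The cubic part is $\mathrm{i}s$, where $s$ is real and $s=O(\kappa^3)$. Hence
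\begin{equation}\label{rec2}
\psi_j=\mathrm{e}^{-v+\mathrm{i}s}\psi_{j-1}+O(\kappa^4M_j+N^{-B}),\qquad j\geq2L+2.
\end{equation}

For $|t|\leq2t_0$ we have $v=o(1)$ and $\kappa^4\leq Cg^3t_0^2v=o(v)$. Induction in \eqref{rec2} therefore gives $|\psi_j|\leq2\mathrm{e}^{-jv/2}+CjN^{-B}$. As $B$ is arbitrary, this proves \eqref{cf1}.

For $j\leq2L+2$ we have $\psi_j=1+O(\kappa^2)$. Using $M_j\leq1$ in \eqref{rec2}, we obtain
\[
\psi_J=\mathrm{e}^{-Jv+\mathrm{i}Js}+O(\kappa^2+J\kappa^4+JN^{-B}).
\]
If $|t|\leq N^{-1/2+\eta}$, then $\kappa\lesssim N^{-1/2}$. The error term is then $\lesssim N^{-1}$, and so are $1-\cos(Js)$ and $Jv-2\pi^2k\langle\Sigma t,t\rangle$. Taking real parts proves \eqref{cf2}. \hfill$\square$

\vspace{3mm}

\noindent\emph{Proof of Lemma \ref{count}.} Suppose first that $\tau_0\leq\tau\leq1/L$. Any pair counted by $\mathcal N_L(\tau)$ has $|j|\leq CN^\eta$, and for given $j$ the vector $y$ lies in a ball of radius $CN^{4\eta}$. Hence $\mathcal N_L(\tau)\lesssim1\leq L^{d/2-2}$. It remains to bound the integral over $[T,2T]$ for $1/L\leq T\leq1$, since $O(\log N)$ such intervals cover the rest of the range.

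Let $\mathrm{SL}_2(\R)$ act on $\R^d\times\R^d$ by linear combinations of the two components. Write
\[
\mathsf d_r(x,x')=(rx,x'/r),\qquad\mathsf u_s(x,x')=(x-sx',x'),
\]
and let $\mathsf k_\phi$ be the rotation through the angle $\phi$. For a lattice $\Lambda\subset\R^{2d}$, let $\hgt(\Lambda)$ be the maximum of $1$ and of the reciprocal covolumes of its non-zero sublattices of all ranks. By Minkowski's second theorem, a centred ball of radius $\rho\geq1$ contains at most $C\rho^{2d}\hgt(\Lambda)$ points of $\Lambda$. We use the following averaging theorem of G\"otze and Margulis, which is proved in \cite{bghm} and is also stated in \cite{gz}. If $bd>2$, then for every lattice $\Lambda\subset\R^{2d}$ and every $r\geq1$,
\begin{equation}\label{GM}
\int_0^{2\pi}\hgt(\mathsf d_r\mathsf k_\phi\Lambda)^b\dd\phi\leq C_{b,d}\,r^{bd-2}\hgt(\Lambda)^b.
\end{equation}
For $0\leq s\leq1$, the matrix $\mathsf u_s$ is the product of a bounded lower triangular matrix and $\mathsf k_{\arctan s}$. The triangular factor stays bounded when it is moved to the left of $\mathsf d_r$, because $r\geq1$. So \eqref{GM} also holds with $\int_0^1\hgt(\mathsf d_r\mathsf u_s\Lambda)^b\dd s$ on the left.

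Take $\Lambda=\Z^d\times2A\Z^d$. Since $LN^{-1/2}\leq2$, we have $\mathcal N_L(\tau)\lesssim\hgt(\mathsf d_L\mathsf u_\tau\Lambda)$. For $\tau_1\in[T,2T]$,
\[
\mathsf d_L\mathsf u_{\tau_1+sT^2}\Lambda=\mathsf d_{LT}\mathsf u_s\Lambda',\qquad\text{where }\Lambda'=\mathsf d_{1/T}\mathsf u_{\tau_1}\Lambda.
\]
The vectors of $\Lambda'$ are $((j-2\tau_1Ay)/T,\,2TAy)$ with $j,y\in\Z^d$. If such a vector has length at most $c$, then $|j|\leq3c$. For small $c$ this forces $j=0$, then $|2Ay|\leq c$, and so $y=0$. Thus $\Lambda'$ has no short non-zero vectors, and $\hgt(\Lambda')\leq C$. We take $b=1/2+\eta$, which is allowed since $d\geq4$, and obtain
\[
\int_0^1\mathcal N_L(\tau_1+sT^2)^{1/2}\dd s\lesssim(LT)^{bd-2}\lesssim L^{d/2-2}.
\]
Covering $[T,2T]$ by at most $2/T$ intervals of length $T^2$ finishes the proof. \hfill$\square$

\vspace{3mm}

\noindent\emph{Proof of Lemma \ref{density}.} In this proof, coins are the coins of level $j$ in $B$. By regularity, any $k$ consecutive sites of $B$ carry at least $\lfloor k/\lambda\rfloor$ coins. The number of these coins that equal $1$ therefore has no atom larger than $C\sqrt{\lambda/(1+k)}$. By \eqref{damp} with $K=0$, if $k$ consecutive sites lie in the interior of a window $I$, then the average of $f(V_I)^2$ over their coins is at most
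\begin{equation}\label{local}
C\sqrt{\lambda/(1+k)}.
\end{equation}
In particular $\|f_I\|_2^2\leq C\sqrt{\lambda/n}$.

\emph{Orthogonality.} The terms of \eqref{Xi} that belong to different families are orthogonal. Indeed, consider the rightmost window that belongs to just one of the two families. The coin at its right endpoint occurs as a factor in the product of the two terms, and nothing else in that product depends on it. Within one family the factors are independent. Hence, for large $n$,
\begin{equation}\label{L2}
\|\Xi_B\|_2^2=\sum_{\mathcal I}\prod_{I\in\mathcal I}\theta^2\|f_I\|_2^2\leq\exp\big(C\theta^2\lambda^{3/2}\sqrt n\big)\leq2.
\end{equation}

\emph{Part (b).} The operator $\E_\Gamma$ removes every family in which some window has an endpoint in $\Gamma$. The families that avoid $\Gamma$ add up to $\Xi_{B^-}\Xi_{B^+}$. In each remaining family exactly one window $I$ contains $\Gamma$ in its interior, and $f_I$ is replaced by $\E_\Gamma f_I$. These terms are still orthogonal, by the same argument. To bound $\E_\Gamma f_I$, apply \eqref{damp} to $\lfloor K/2\rfloor$ of the coins in $\Gamma$. At least half of the interior coins of $I$ remain, and the bound on atoms for these gives
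\[
\|\E_\Gamma f_I\|_2^2\leq C2^{-K}\sqrt{\lambda/n}.
\]
At most $n$ windows contain $\Gamma$. By \eqref{L2},
\[
\|\E_\Gamma\Xi_B-\Xi_{B^-}\Xi_{B^+}\|_2^2\leq C\theta^2\sqrt{\lambda n}\,2^{-K}\leq a^22^{-K},
\]
which proves (b).

\emph{A tail bound.} We next show that
\begin{equation}\label{tail}
\PP_0(|\Xi_B-1|>a)\leq4\mathrm{e}^{-\lambda}.
\end{equation}
For $t\in B$ let $f_t=f_I$ if $I=[t-n+1,t]$ is a window, and let $f_t=0$ otherwise. Let $\mathcal F_t$ be generated by the coins at sites up to $t$. Then $f_t$ is $\sigma_t$ times an $\mathcal F_{t-1}$-measurable variable, or is zero. By \eqref{local}, for $t'\geq t$,
\[
\E_0[f_{t'}^2\,|\,\mathcal F_{t-1}]\leq C\sqrt{\frac\lambda{1+\min(t'-t,n)}}.
\]
Since $|B|\leq n\lambda$, it follows that $\E_0[\sum_{t'\geq t}f_{t'}^2\,|\,\mathcal F_{t-1}]\leq v:=C\lambda^{3/2}\sqrt n$ for all $t$. Put $\mathcal V=\sum_tf_t^2$. Ordering the indices in $\mathcal V^k$ and conditioning successively gives $\E_0\mathcal V^k\leq k!\,v^k$. Therefore $\E_0\mathrm{e}^{\mathcal V/(2v)}\leq2$, and
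\begin{equation}\label{Vtail}
\PP_0(\mathcal V>2\lambda v)\leq2\mathrm{e}^{-\lambda}.
\end{equation}

Write $\Xi_t=\Xi_{B\cap(-\infty,t]}$. Then $\Xi_t=\Xi_{t-1}+\theta f_t\Xi_{t-n}$, so $(\Xi_t)$ is a martingale. Stop it when $|\Xi_t-1|$ first exceeds $a$. The stopped martingale has increments $\sigma_ts_t$, where $s_t$ is predictable and $\sum_ts_t^2\leq4\theta^2\mathcal V$. For every real $r$, the partial products of $\exp(r\sigma_ts_t-r^2s_t^2/2)$ form a supermartingale. The usual exponential bound now gives
\[
\PP_0(|\Xi_B-1|>a,\ \mathcal V\leq2\lambda v)\leq2\exp\bigg(-\frac{a^2}{16\theta^2\lambda v}\bigg)\leq2\exp\big(-c(\log n)^3\big).
\]
Together with \eqref{Vtail}, this proves \eqref{tail}.

\emph{Part (a).} Put $G=(\Xi_B-1)\mathbf 1(|\Xi_B-1|\leq a)$. By \eqref{L2}, \eqref{tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{trunc}
\|1+G-\Xi_B\|_1\leq2\mathrm{e}^{-\lambda/2}.
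\end{equation}
Let $J$ be a set of at most $q$ sites of level $j$ in $B$, and write $\sigma_J=\prod_{i\in J}\sigma_i$. Each window has at least $n/(2\lambda)$ interior coins outside $J$. By \eqref{damp}, the conditional expectation of $f_I$ given the coins in $J$ is at most $C2^{-n/(2\lambda)}$ in modulus. Disjoint windows are conditionally independent, and so
\[
|\E_0[(\Xi_B-1)\sigma_J]|\leq\big(1+C2^{-n/(2\lambda)}\big)^{n\lambda}-1\leq\mathrm{e}^{-\lambda/2}.
\]
Hence $|\E_0[G\sigma_J]|\leq3\mathrm{e}^{-\lambda/2}$. Define
\[
F_B=G-\sum_{|J|\leq q}\E_0[G\sigma_J]\,\sigma_J.
\]
This function has the required orthogonality, and the sum is bounded uniformly by $3(n\lambda+1)^q\mathrm{e}^{-\lambda/2}$. As $\lambda\geq(\log n)^2$, both bounds in (a) follow from \eqref{trunc} for large $n$.

Finally, consider the variant in Part V of the proof of Theorem \ref{plower}. There $|\Xi_B-1|\leq4|\theta|\leq a$, so $G=\Xi_B-1$, and the proof of (a) applies without the tail bound. Part (b) holds because the difference is either zero or $\theta\E_\Gamma f_I$ with $\Gamma$ in the interior of $I$. In the second case \eqref{damp} bounds it by $C|\theta|2^{-K}\leq a2^{-K/2}$. \hfill$\square$

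\begin{thebibliography}{99}

\bibitem{agkv} Aaronson, J., Gilat, D., Keane, M. and de Valk, V. An algebraic construction of a class of one-dependent processes. \emph{Ann. Probab.} $\mathbf{17}$ (1989), pp. 128--143.

\bibitem{bg} Bentkus, V. and G\"otze, F. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields} $\mathbf{109}$ (1997), pp. 367--416.

\bibitem{bp} Bradley, R. C. and Pruss, A. R. A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} $\mathbf{119}$ (2009), pp. 3300--3318.

\bibitem{bghm} Buterus, P., G\"otze, F., Hille, T. and Margulis, G. Distribution of values of quadratic forms at integral points. \emph{Invent. Math.} $\mathbf{227}$ (2022), pp. 857--961.

\bibitem{esseen} Esseen, C.-G. Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law. \emph{Acta Math.} $\mathbf{77}$ (1945), pp. 1--125.

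\bibitem{gpr} Gaunt, R. E., Pickett, A. M. and Reinert, G. Chi-square approximation by Stein's method with application to Pearson's statistic. \emph{Ann. Appl. Probab.} $\mathbf{27}$ (2017), pp. 720--756.

\bibitem{gh} G\"otze, F. and Hipp, C. Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} $\mathbf{64}$ (1983), pp. 211--239.

\bibitem{gu} G\"otze, F. and Ulyanov, V. V. Asymptotic distribution of $\chi^2$-type statistics. Preprint, Universit\"at Bielefeld, 2003.

\bibitem{gz} G\"otze, F. and Zaitsev, A. Yu. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} $\mathbf{42}$ (2014), pp. 354--397.

\bibitem{heinrich} Heinrich, L. A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} $\mathbf{60}$ (1982), pp. 501--515.

\bibitem{moore} Moore, D. S. The effect of dependence on chi squared tests of fit. \emph{Ann. Statist.} $\mathbf{10}$ (1982), pp. 1163--1171.

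\bibitem{nssu} Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722, 2026.

\bibitem{rio} Rio, E. Sur le th\'eor\`eme de Berry--Esseen pour les suites faiblement d\'ependantes. \emph{Probab. Theory Related Fields} $\mathbf{104}$ (1996), pp. 255--282.

\bibitem{shearer} Shearer, J. B. On a problem of Spencer. \emph{Combinatorica} $\mathbf{5}$ (1985), pp. 241--245.

\bibitem{tavare} Tavar\'e, S. and Altham, P. M. E. Serial dependence of observations leading to contingency tables, and corrections to chi-squared statistics. \emph{Biometrika} $\mathbf{70}$ (1983), pp. 139--144.

\bibitem{tikhomirov} Tikhomirov, A. N. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} $\mathbf{25}$ (1980), pp. 790--809.

\bibitem{yarnold} Yarnold, J. K. Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.} $\mathbf{43}$ (1972), pp. 1566--1580.

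\bibitem{yokoyama} Yokoyama, R. Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} $\mathbf{52}$ (1980), pp. 45--57.

\end{thebibliography}
\end{document}
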